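# Scaling Laws of SGD Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with power-law spectra is a standard model for studying how learning rate schedules shape scaling laws. Existing characterizations of the optimal schedule cap the learning rate at a stability threshold, although steps far above that threshold are known to accelerate deterministic gradient descent. We remove the cap. For one-pass SGD with $T$ steps and batch size $b$, we determine the best worst-case risk over all real learning rate sequences, up to constant factors. The resulting scaling law has four regimes. The cap costs only a constant when $b$ is bounded, but costs a polynomial factor for large batches. If the eigenvalues decay as $i^{-\alpha}$, unstable steps speed up training by a factor of up to $b^{\alpha/2}$, and no schedule gains more. We also prove that, at bounded batch size, even an adaptive rule that knows the target cannot improve the scaling exponent of hard tasks. The proofs extend to unstable schedules the covariance operator method that Song et al. (2026) used for zeroth-order optimization.

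## 1 Introduction

Learning rate schedules strongly affect the loss reached by stochastic gradient descent (SGD). Much of the theory concerns linear regression with a capacity exponent $\alpha>1$, which describes the covariance spectrum, and a source exponent $s>0$, which describes the target. In this model, gradient flow run for time $\tau$ has risk of order $\tau^{-s}$. A schedule can therefore be judged by the effective time it achieves in $T$ steps.

Li et al. (2026) and Bordelon and Mori (2026) optimize the schedule subject to a stability cap $\eta_t\le\eta_{\max}$. The cap forces $\tau\lesssim T$. It is active on hard tasks, meaning $s<1-1/\alpha$, and on every task once the batch is large. Their exponent in these cases thus rests on the cap, which is an assumption.

There is good reason to doubt this assumption. With exact gradients, Chebyshev steps violate the cap and reach $\tau\asymp T^2$ (Young, 1953). With sampled gradients, however, a long step turns the error in each direction into noise in all directions, and the next long step amplifies that noise.

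This leaves two questions open: (*i*) *can learning rates beyond the edge of stability improve the scaling law of SGD*, and (*ii*) *what is the optimal scaling law over all schedules?*

Section 4 answers both with matching upper and lower bounds, summarized in Table 1. It also gives a lower bound for adaptive learning rates. Section 5 derives the consequences for the critical batch size and for sample efficiency.

Our technical starting point is the idea of Song et al. (2026). They write the second moments of a zeroth-order method as a cone-preserving operator with a rank-one coupling, and reduce its stability to one scalar feedback gain. Our schedules contain steps whose operators are highly unstable. We construct a block of about $\sqrt S$ such steps whose *composite* operator is again dominated by a diagonal contraction plus a rank-one term. The block acts as one stable step of size $S$, with feedback gain $O(S^{1/\alpha}/b)$. For the lower bounds, we restrict the coupling to one band of the spectrum at a time, which limits how many steps of each size a successful run can contain.

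**Table 1.** Effective time $\tau$, where the risk is of order $\tau^{-s}$. The times $\tau_{\rm stat}$ and $\tau_{\rm long}$ are defined in (2).

| Learning rates | Effective time |
|---|---|
| Capped (prior work; Proposition 1) | $\min\{\tau_{\rm stat},\,T\}$ |
| Any predetermined sequence, exact gradients (classical) | $T^2$ |
| **Any predetermined sequence (Theorem 1)** | $\min\{\tau_{\rm stat},\,\tau_{\rm long},\,Tb^{\alpha/2},\,T^2\}$ |
| **Any adaptive rule (Theorem 2)** | at most $Tb^{\alpha}$ |

## 2 Related work

**SGD under power laws.** Statistical rates under capacity and source conditions are classical (Caponnetto and De Vito, 2007). SGD with stable steps is analyzed by Dieuleveut and Bach (2016), Berthier et al. (2020), and Paquette et al. (2024). The closest works are Li et al. (2026) and Bordelon and Mori (2026), whose optimal schedules obey the cap. We borrow the power decay of Li et al. and apply it to blocks of steps. Better exponents are known for other algorithms, including multi-pass SGD (Pillaud-Vivien et al., 2018) and momentum methods (Varre and Flammarion, 2022; Ferbach et al., 2025).

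**Long steps.** Velikanov and Yarotsky (2024) obtain the rate $T^{-2s}$ for scheduled gradient descent with exact gradients. Stable orderings of long steps appear in Lebedev and Finogenov (1971), Fischer and Reichel (1988), and Agarwal et al. (2021). Our bit-reversal ordering comes from this literature. Altschuler and Parrilo (2025) extend step size acceleration to smooth convex functions. Bai et al. (2025), Bai and Zhou (2026), and Grimmer and Shen (2026) study schedules under noise of bounded variance. Here the variance grows with the current error, and this feedback produces the limit $b^{\alpha/2}$. The preprint *The Sample Cost of Long Gradient Steps* (arXiv:2612.50733) appears to address a related trade-off, but we have not been able to compare with its statements.

**Mean-square stability.** For Gaussian data, the second-moment recursion and its constant-step threshold go back to adaptive filtering (Feuer and Weinstein, 1985). Velikanov et al. (2023) study such recursions through generating functions. Song et al. (2026) use the cone structure to obtain exact thresholds for zeroth-order methods with constant steps. They do not consider regression, scaling laws, or optimal schedules.

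## 3 Preliminaries

Let $H=\mathrm{diag}(\lambda_1,\lambda_2,\dots)$ have finitely or infinitely many positive entries. A sample consists of features $\phi=H^{1/2}\mathbf u$, where $\mathbf u$ has independent standard Gaussian entries, and a label $\ell=\langle w^\star,\phi\rangle+\xi$. The noise $\xi\sim N(0,\sigma^2)$ is independent of $\mathbf u$, and $\sigma\in[0,1]$. The excess risk is $\mathcal R(w)=\sum_i\lambda_i(w_i-w_i^\star)^2$.

**One-pass SGD** starts from $w_0=0$ and uses $b$ fresh samples in each step:
$$w_t=w_{t-1}-\frac{\eta_t}{b}\sum_{j=1}^b\big(\langle w_{t-1},\phi_{t,j}\rangle-\ell_{t,j}\big)\phi_{t,j},\qquad t=1,\dots,T.$$

**The covariance operator** acts on the vector with entries $r_i=\lambda_i\,\mathbb E(w_i-w_i^\star)^2$, whose sum $\|r\|_1$ is the expected risk. A step of size $\eta$ maps $r$ to
$$r_i^+=(1-\eta\lambda_i)^2r_i+\frac{\eta^2\lambda_i^2}{b}\big(r_i+\|r\|_1+\sigma^2\big).\tag{1}$$
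This map preserves the nonnegative cone and its order. Coordinates interact only through the scalar $\|r\|_1$. For $\sigma=0$, a diagonal change of variables turns it into the operator that Song et al. derive for zeroth-order gradient descent with $b$ queries.

Throughout, $\beta=1/\alpha\in(0,1)$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and $s$ unless stated otherwise.

## 4 Optimal risk analysis

**Definition 1 (Power-law class).** The class $\mathcal P(\alpha,s)$ consists of all $(H,w^\star)$ such that
$$\lambda_i\le i^{-\alpha}\ \text{ for all } i,\qquad \sum_{i:\lambda_i\le\lambda}\lambda_i(w_i^\star)^2\le\lambda^s\ \text{ for all }\lambda\in(0,1].$$

**Definition 2 (Optimal risk).** Let
$$\mathcal R^\star(T,b,\sigma)=\inf_{\eta\in\mathbb R^T}\ \sup_{\mathcal P(\alpha,s)}\mathbb E\,\mathcal R(w_T).$$
Define $\mathcal R^{\rm cap}$ in the same way, with $\eta\in[0,\eta_{\max}]^T$ for a fixed $\eta_{\max}>0$.

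Label noise gives rise to two time scales, both infinite when $\sigma=0$:
$$\tau_{\rm stat}=\Big(\frac{bT}{\sigma^2}\Big)^{\frac1{s+\beta}},\qquad \tau_{\rm long}=\Big(\frac{bT^2}{\sigma^2}\Big)^{\frac1{s+\beta+1}}.\tag{2}$$
Our upper bounds use the following condition, which excludes only very smooth targets with vanishing label noise.

**Condition (H).** Either $s\le2-\beta$, or $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$. In the second case, constants may depend on $\sigma_0$.

All proofs are in Appendix A.

### 4.1 Optimal risk of capped schedules

The baseline is the following minimax form of the law found by Li et al. (2026) and Bordelon and Mori (2026).

**Proposition 1 (Capped schedules).** Under (H), $\mathcal R^{\rm cap}\asymp\min\{\tau_{\rm stat},T\}^{-s}$, with constants that also depend on $\eta_{\max}$.

### 4.2 Optimal risk of unrestricted schedules

**Theorem 1 (Predetermined schedules).** Under (H), for all integers $T,b\ge1$,
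$$\mathcal R^\star(T,b,\sigma)\asymp\tau_\star^{-s},\qquad \tau_\star=\min\big\{\tau_{\rm stat},\ \tau_{\rm long},\ Tb^{\alpha/2},\ T^2\big\}.$$
The lower bound holds without (H).

*Proof sketch.* For the upper bound, Theorem 3 in Appendix A.3 simulates a step of size $S\lesssim b^\alpha$ with $1+\sqrt S$ actual steps. We concatenate $J$ such blocks with decaying sizes. Their effective time is $\tau=SJ$, and their risk is $O(\tau^{-s}+\sigma^2\tau^\beta/(bJ))$.

For the lower bound, a polynomial inequality shows that, over the relevant range of $y$, only $O(T/\sqrt y)$ steps can exceed $y$. The coupling in (1) then shows that steps above $b^\alpha$ increase the effective time by at most a constant factor. The terms $\tau_{\rm stat}$ and $\tau_{\rm long}$ follow from two lower bounds on $\sum_t\eta_t^2$. ∎

**Remark 1 (Size of the steps).** When $\tau_\star\ge T$, the largest learning rate in our schedule is of order $(\tau_\star/T)^2$. A constant learning rate that is stable on the whole class must be smaller than $2$.

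Theorem 1 concerns worst-case expected risk. One might hope to do better by knowing the instance, by reacting to the trajectory, or by tolerating rare failures. The next result covers all three possibilities.

**Definition 3 (Adaptive rule).** An adaptive rule chooses $\eta_t\in\mathbb R$ as a measurable function of $H$, $w^\star$, the batches before step $t$, and independent randomness.

**Theorem 2 (Adaptive rules).** Consider the instance in $\mathcal P(\alpha,s)$ given by
$$\lambda_i=i^{-\alpha},\qquad \lambda_i(w_i^\star)^2=\frac{\alpha s}{1+\alpha s}\,i^{-1-\alpha s}.$$
For every adaptive rule and all $T,b,\sigma$,
$$\mathbb E\big[1/\mathcal R(w_T)\big]\le C\,(Tb^\alpha)^s.$$
In particular, $\mathbb P\big(\mathcal R(w_T)\le\varepsilon(Tb^\alpha)^{-s}\big)\le C\varepsilon$ for every $\varepsilon>0$.

## 5 Unstable steps improve the scaling law only for large batches

Assume (H). Since $\tau_{\rm long}^{s+\beta+1}=T\,\tau_{\rm stat}^{s+\beta}$, the time $\tau_{\rm long}$ lies between $T$ and $\tau_{\rm stat}$. If $\tau_{\rm stat}\le T$, capped schedules are therefore optimal up to constants. Otherwise, removing the cap multiplies the effective time by
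$$\frac{\tau_\star}{T}=\min\Big\{\Big(\frac{\tau_{\rm stat}}T\Big)^{\frac{s+\beta}{s+\beta+1}},\ b^{\alpha/2},\ T\Big\}.$$

**Bounded batches.** If $b=O(1)$, then $\mathcal R^\star\asymp\mathcal R^{\rm cap}$. On hard tasks both are of order $T^{-s}$, and Theorem 2 shows that no adaptive rule improves this order.

**Critical batch size.** Let $\sigma=1$. For a given $T$, the capped risk stops improving at $b\asymp\max\{1,T^{s+\beta-1}\}$, where it is of order $T^{-s}$. The unrestricted risk keeps falling polynomially until $b\asymp T^{2(s+\beta)}$, where it is of order $T^{-2s}$.

**Sample efficiency.** Fix a budget of $m$ samples and optimize over $bT\le m$. For $\sigma=0$ and $s\le2-\beta$, the best risk is of order
$$m^{-s}\quad\text{if }\alpha\le2,\qquad\qquad m^{-2\alpha s/(\alpha+2)}\quad\text{if }\alpha>2.$$
The second rate is attained at $b\asymp m^{2/(\alpha+2)}$.

The same threshold holds for hard tasks with $\sigma=1$. If $\alpha\le2$, then $Tb^{\alpha/2}\le m$, so the exponent is $s$. If $\alpha>2$, taking $b\asymp m^\delta$ with small $\delta>0$ makes all four times in Theorem 1 polynomially larger than $m$.

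## 6 Discussion

**Where $b^{\alpha/2}$ comes from.** A block of size $S$ acts on up to $S^\beta$ directions at once. Its feedback gain is this number divided by $b$, which plays the role of $\eta\operatorname{Tr}(H)$ in the threshold of Song et al. Stability of the block requires $S\lesssim b^\alpha$. The block takes $\sqrt S$ steps, so the average learning rate is at most of order $b^{\alpha/2}$.

**Where $\tau_{\rm long}$ comes from.** Most of a block's time is carried by a few steps. The slow directions therefore use only a few batches from each block, which increases the effect of label noise.

**Limitations.** We do not determine the optimal risk when $s>2-\beta$ and $\sigma\to0$. For adaptive rules with growing batches, there is a gap between $b^{\alpha/2}$ and $b^\alpha$. Rules that inspect the current batch are not covered. The constants in our construction are large, and we make no claim about its practical performance.

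## 7 Conclusion

We determined the scaling law of one-pass mini-batch SGD over all predetermined learning rate schedules. The stability cap assumed in earlier work is justified at bounded batch size and loses a polynomial factor for large batches. Both conclusions come from the rank-one coupling of the covariance operator, which controls unstable schedules as well as stable ones.

## Appendix A. Proofs for the optimal risk analysis

We first derive the recursion (A.1). We then construct a block of long steps (A.2) and bound its covariance operator (A.3). Theorems 1 and 2 are proved in A.4 and A.5, and two technical lemmas are collected in A.6. Throughout, put
$$M=s+2,\qquad f(z)=\min\{z^2,z^{3\beta/4}\}.$$

### A.1 Second-moment recursion

The vector $\mathbf e=H^{1/2}(w-w^\star)$ has squared norm $\mathcal R(w)$, and one step maps it to
$$\mathbf e^+=\mathbf e-\frac\eta bH\sum_{j=1}^b\zeta_j\mathbf u_j,\qquad \zeta_j=\langle\mathbf u_j,\mathbf e\rangle-\xi_j.\tag{3}$$
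Given $\mathbf e$, the $i$th entry of $\zeta_j\mathbf u_j$ has mean $e_i$. By Isserlis' formula, its variance is $e_i^2+\|\mathbf e\|^2+\sigma^2$. This proves (1). Since $r_i\le\|r\|_1$, it also gives
$$r_i^+\le(1-\eta\lambda_i)^2r_i+\frac2b\eta^2\lambda_i^2\big(\|r\|_1+\sigma^2\big).\tag{4}$$

### A.2 A block of long steps and its partial products

Let $D\ge e^8$ be an absolute constant, a power of two, fixed in the proof of Lemma 1. Let $n\ge D$ be a power of two. Define
$$\varrho(y)=\frac14-\frac1{\log(ny)}\quad\text{for } y\ge D/n,\qquad \varrho(y)=0\quad\text{for }0<y<D/n.$$
This function is nondecreasing and takes values in $[1/8,1/4]$ on its support. A constant density would mimic Chebyshev steps. The slow increase of $\varrho$ adds damping at every scale.

Let $\pi$ be the probability measure with density $\varrho$ on $(0,2)$ and its remaining mass, which is at least $1/2$, at the point $2$. Its quantile function $Y:[0,1]\to[D/n,2]$ is continuous and nondecreasing, and
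$$2\psi\le Y(\psi)\le D/n+8\psi.$$

For $t=\sum_jt_j2^j$ in binary, let $\psi_t=\sum_jt_j2^{-j-1}$ be the van der Corput sequence. The **block** consists of the steps
$$\eta_t=Y(\psi_t)^{-2},\qquad t=1,\dots,n-1.$$
Let $a_t$ be the largest power of two dividing $t$, and set $a_0=n$. Since $\psi_t\ge1/(2a_t)$ and $\psi_{n/2}=1/n$,
$$\eta_t\le a_t^2,\qquad \eta_{n/2}\ge n^2/(D+8)^2.\tag{5}$$

We use one property of the ordering. If $m$ is a power of two, any $m$ consecutive integers place exactly one $\psi_t$ in each cell $[i/m,(i+1)/m)$. This holds because they cover all residues modulo $m$.

For $0\le u<t\le n$, define
$$p_{u,t}(\lambda)=\prod_{u<v<t}(1-\eta_v\lambda),\qquad \Gamma_{u,t}=\max\Big\{1,\ \max_{u<v<t}\frac{a_v}{t-u}\Big\}.$$
Note that $\Gamma_{0,t}=\Gamma_{u,n}=1$, because $a_v\le\min\{v,n-v\}$ for $0<v<n$.

**Lemma 1 (Partial products).** Let $d=t-u$ and $x=\sqrt\lambda\in(0,1]$. Then

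(a) $p_{u,t}(\lambda)^2\le C\,\Gamma_{u,t}^4\,(1+nx)^\beta(1+dx)^{-5}$;

(b) $p_{0,n}(\lambda)^2\le(1+cn^2\lambda)^{-M}$.

*Proof.* If $x\le D/n$, every factor lies in $[0,1]$. Then (a) follows from $dx\le D$, and (b) follows from the single factor $1-\eta_{n/2}\lambda$ and (5).

Now assume $x>D/n$. Put $L=\log(nx)\ge8$ and $h(\psi)=\log|1-x^2/Y(\psi)^2|$.

*Step 1: the mean of $h$.* Let $\Phi(a)=\int_a^\infty\log|1-x^2/y^2|\,dy$. The integrand has antiderivative
$$(y+x)\log(y+x)+(y-x)\log|y-x|-2y\log y,$$
which vanishes at $0$ and at $\infty$. Hence $\Phi(0)=0$. The integrand changes sign once, from positive to negative, so $\Phi\le0$ everywhere. For $a\in[x,2x]$ we have $\Phi(a)\le-\int_{2x}^\infty x^2y^{-2}dy=-x/2$.

Comparing power series gives $\Phi(2)\ge2\log(1-x^2/4)$. The atom of $\pi$ therefore contributes to $\int_0^1h$ at most
$$\tfrac12\log(1-x^2/4)\le\tfrac14\Phi(2)\le\int_2^\infty\log(1-x^2/y^2)\,\varrho(y)\,dy.$$
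By Fubini's theorem,
$$\bar h:=\int_0^1h\le\int_0^\infty\Phi(a)\,d\varrho(a)\le-\frac x2\big(\varrho(2x)-\varrho(x)\big)\le-\frac{x}{4L^2}.\tag{6}$$

*Step 2: a run of $m$ consecutive steps, where $m\ge2/x$ is a power of two.* Let $\psi^*$ satisfy $Y(\psi^*)=x$. To the left of $\psi^*$, the function $h$ is nonincreasing. To the right, it is nondecreasing and nonpositive.

The run has one point in each cell. At a point $\psi\le\psi^*$, bound $h$ by its average over the preceding cell. At a point $\psi>\psi^*$, use the following cell. If the required cell does not exist, use the bound $0$ for the last point and $\log(1+\eta_vx^2)$ for the first point, where $v$ is the step in the first cell. We call this step *marked*.

No cell is used twice, and the unused cells form a set $E$ of measure at most $2/m$. Writing $h^-=\max\{-h,0\}$, the sum of $h$ over the run is thus at most
$$m\bar h+\log(1+\eta_vx^2)+m\int_Eh^-.$$

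For $z\ge1$, the inequality $h<-z$ confines $Y$ to an interval of length at most $2xe^{-z}$ that excludes $2$. So $\{h<-z\}$ has measure at most $xe^{-z}$. Splitting the integral at the level $z=1+\log(mx)$ gives
$$m\int_Eh^-\le2\log(mx)+3.$$

*Step 3: a general window.* Use the binary expansion of $d-1$ to split the window into runs, in decreasing order of length. At most $\log_2(1+dx)$ runs have length at least $2/x$, and we apply Step 2 to each of them.

The remaining steps are consecutive and number fewer than $m'$, the power of two in $[2/x,4/x)$. Among them, $h(\psi_v)>0$ requires $\psi_v<x/2$. This occurs at most twice, since the cells of width $1/m'$ are wider than $x/4$. We mark these steps too, and bound their contributions by $\log(1+\eta_vx^2)$.

Two distinct integers with $a_v>d$ differ by more than $d$, so the window contains at most one such integer. By (5), that step contributes at most $2\log\Gamma_{u,t}+2\log(1+dx)$ if it is marked. Every other marked step contributes at most $2\log(1+dx)$. The long runs have total length at least $d-4/x$. Combining these bounds with (6) yields
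$$\log|p_{u,t}(\lambda)|\le2\log\Gamma_{u,t}+C_0\log^2(2+dx)-\frac{dx}{4L^2},\tag{7}$$
where $C_0$ is absolute and does not depend on $D$.

*Step 4: conclusion.* For any constant $C'$, treating $z\le L^4$ and $z>L^4$ separately shows that
$$\sup_{z\ge0}\Big\{C'\log^2(2+z)-\frac z{2L^2}\Big\}\le C\log^2L\le\beta L+C.$$
Together with (7), this proves (a).

Fix $D$ so large that $C_0\log^2(2+z)-z/(4\log^2z)\le-\sqrt z$ for all $z\ge D$. Then (7) gives $p_{0,n}(\lambda)^2\le e^{-2\sqrt{nx}}$, which implies (b). ∎

### A.3 Analysis of the block covariance operator

**Theorem 3 (A block acts as one stable step).** There is $c_0>0$ with the following property. For every $S>0$ with $S^\beta\le c_0b$, there is a sequence of at most $1+\sqrt S$ steps, depending only on $S$, such that for every spectrum with $\lambda_i\le i^{-\alpha}$, its output $r'$ on any input $r\ge0$ satisfies
$$r_i'\le(1+cS\lambda_i)^{-M}r_i+\frac Cb\,f(S\lambda_i)\Big(\sigma^2+\sum_j(1+S\lambda_j)^{-(2-3\beta/4)}r_j\Big).\tag{8}$$

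The proof expands the operator in powers of its rank-one coupling. The next lemma bounds the terms of this expansion. Let
$$g(d)=d^{-4}(d/n)^{\beta/2},$$
which is decreasing in $d$. Define matrices indexed by $\{0,\dots,n\}$ as follows: $G_{ut}=g(t-u)$ for $u<t$, $G_{ut}=0$ otherwise, and $A=\mathrm{diag}(a_t^4)$.

**Lemma 2 (Sum over feedback paths).** There is a constant $C_1$ such that $\big(G(AG)^m\big)_{0n}\le C_1^m\,n^{-4}$ for all $m\ge0$.

*Proof.* Call $v\in(u,t)$ *low* for $(u,t)$ if $a_v\le\min\{a_u,a_t\}$. In that case $a_v$ divides both $v-u$ and $t-v$. If $j$ is the smaller of these two gaps, then $a_v\le a_j$, and the larger gap is at least $(t-u)/2$. Hence
$$\sum_{v\text{ low}}g(v-u)\,a_v^4\,g(t-v)\le32\,g(t-u)\sum_{j=1}^{n-1}a_j^4g(j)\le C'g(t-u).\tag{9}$$
For the last inequality, write $j=2^lo$ with $o$ odd. Then $a_j^4g(j)=o^{-4+\beta/2}(2^l/n)^{\beta/2}$, and the sum over $o$ and $2^l<n$ is bounded.

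Let $Z_m(u,t)$ be the part of $(G(AG)^m)_{ut}$ contributed by chains $u<v_1<\dots<v_m<t$ whose points are all low for $(u,t)$. Split such a chain at a point $v$ with the largest $a_v$. The points of the two pieces are low for $(u,v)$ and $(v,t)$ respectively, so
$$Z_m(u,t)\le\sum_{i+j=m-1}\ \sum_{v\text{ low}}Z_i(u,v)\,a_v^4\,Z_j(v,t).$$
By (9) and induction, $Z_m(u,t)\le\mathrm{Cat}_m\,(C')^m g(t-u)$, where $\mathrm{Cat}_m\le4^m$ is the Catalan number. Every interior point is low for $(0,n)$, and $g(n)=n^{-4}$. ∎

*Proof of Theorem 3.* If $S<D^2$, take the single step $\eta=S/D^2$. Then (8) follows from (4).

Otherwise, take the block of A.2, with $n$ the largest power of two such that $n^2\le S$. Write $x_i=\sqrt{\lambda_i}$, and let $Z$ denote the last bracket in (8). For $0<t<n$, let $X_t$ be $\sigma^2$ plus the expected risk just before step $t$, and set $X_0=X_n=0$. Unrolling (4) and using (5) gives
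$$X_t\le\sigma^2+\sum_ip_{0,t}(\lambda_i)^2r_i+\frac2b\sum_{u<t}X_u\,a_u^4\,K_{ut},\qquad K_{ut}=\sum_i\lambda_i^2p_{u,t}(\lambda_i)^2,\tag{10}$$
$$r_i'\le p_{0,n}(\lambda_i)^2r_i+\frac2b\sum_{u<n}X_u\,a_u^4\,\lambda_i^2p_{u,n}(\lambda_i)^2.\tag{11}$$
We bound three quantities using Lemma 1(a) and the inequality $1+nx\le(n/d)(1+dx)$.

*Input.* We have
$$p_{0,t}(\lambda_i)^2\le C(n/t)^{4-\beta/2}(1+nx_i)^{-(4-3\beta/2)}.$$
Also $(n/t)^{4-\beta/2}=n^4G_{0t}\ge1$. So the first two terms on the right of (10) sum to at most $CZn^4G_{0t}$.

*Feedback.* With $d=t-u$, Lemma 3(a) gives
$$K_{ut}\le C\,\Gamma_{u,t}^4\,(n/d)^\beta d^{-4}\sum_i\min\{1,d^2\lambda_i\}^2\le Cn^{2\beta}\,\Gamma_{u,t}^4\,d^{-4}(d/n)^\beta.$$
If $\Gamma_{u,t}=1$, the factor after $Cn^{2\beta}$ is at most $g(d)$. If instead $\Gamma_{u,t}=a_v/d$, it equals $a_v^4g(d)^2\le g(v-u)\,a_v^4\,g(t-v)$. Thus, entrywise for $u<t$,
$$\tfrac2bK\le\varepsilon^2(G+GAG),\qquad \varepsilon^2:=Cn^{2\beta}/b\le Cc_0.$$

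*Output.* With $d=n-u$ and $x=\sqrt\lambda$,
$$\lambda^2p_{u,n}(\lambda)^2\le C\,g(d)\,(nx)^{\beta/2}(1+nx)^\beta\,\frac{(dx)^{4-\beta/2}}{(1+dx)^5}\le C\,G_{un}\,f(n^2\lambda).$$
The second inequality holds because the fraction is at most $\min\{1,nx\}^{4-\beta/2}$.

*Summation.* Choose $c_0$ so that $\varepsilon\le\min\{1,1/(4C_1)\}$, and put $U=\varepsilon AG$. Regard $X$ as a row vector, and let $G_{0\cdot}$ be row $0$ of $G$. Then (10) implies
$$X\le CZn^4G_{0\cdot}+X(U+U^2).$$
The matrix $U$ is nonnegative and nilpotent, so we may iterate this inequality. The coefficient of $U^m$ in $\sum_j(U+U^2)^j$ is at most $2^m$. Lemma 2 therefore gives
$$(XAG)_n\le CZn^4\sum_{m\ge0}(2\varepsilon)^m\big(G(AG)^{m+1}\big)_{0n}\le CZ.$$
Substituting this, the output bound, and Lemma 1(b) into (11) proves (8). ∎

### A.4 Proof of Theorem 1 and Proposition 1

#### Upper bound

For $T=1$ we have $\tau_\star=1$, and $\eta_1=0$ suffices. For $T\ge2$, fix a small $c_1\le1/4$ and set
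$$\tau=c_1\tau_\star,\qquad J=\Big\lfloor\min\Big\{\frac T2,\frac{T^2}{4\tau}\Big\}\Big\rfloor\ge1,\qquad S=\frac\tau J.$$
Then
$$\frac1J\le\frac4T+\frac{8\tau}{T^2}.\tag{12}$$
Since $\tau\le c_1Tb^{\alpha/2}$, it follows that $S\le12c_1b^\alpha$. So $S^\beta/b$ is as small as we wish when $c_1$ is small.

Run the blocks of Theorem 3 with sizes
$$S_j=S\Big(\frac{J+1-j}J\Big)^\alpha,\qquad j=1,\dots,J.$$
They use at most $J+\sqrt{J\tau}\le T$ steps. Fill any remaining steps with $\eta=0$.

The sequence $S_l,\dots,S_J$ is decreasing and has average at least $S_l/(\alpha+1)$. Hence
$$S_l+\dots+S_j\ge\frac{(j-l+1)S_l}{\alpha+1}\qquad(l\le j).\tag{13}$$

Let $E_j$ be the expected risk after block $j\ge1$. Let $E_0=\sum_i(1+S\lambda_i)^{-(2-3\beta/4)}r_i$, where $r$ is the initial vector. We unroll (8), using $\prod_l(1+cS_l\lambda)\ge1+c\lambda\sum_lS_l$.

With $\rho=S_{l+1}+\dots+S_j$, the noise from block $l$ enters $E_j$ through the sum
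$$\sum_if(S_l\lambda_i)(1+c\rho\lambda_i)^{-M}\le CS_l^2(S_l+\rho)^{\beta-2}.$$
For $\rho\le S_l$, this bound is Lemma 3(a) with $z=S_l$. For $\rho>S_l$, use $f(z)\le z^2$, $M\ge2$, and Lemma 3(a) with $z=\rho$.

By (13) and Lemma 3(b), for every $s'\in[0,s]$,
$$E_j\le C(jS)^{-s'}+\frac Cb\sum_{l=1}^jS_l^\beta\,(j-l+1)^{\beta-2}\,(E_{l-1}+\sigma^2).\tag{14}$$

Take $s'=s$ if $s\le2-\beta$, and $s'=0$ otherwise. Lemma 3(b) gives $E_0\le CS^{-s'}$. Since $2-\beta>1$ and $s'\le2-\beta$, splitting the sum at $l=j/2$ gives
$$\sum_{l=1}^j(j-l+1)^{\beta-2}\,l^{-s'}\le Cj^{-s'}.\tag{15}$$
For $S^\beta/b$ small enough, induction in (14) now yields
$$E_j\le C\big(((j+1)S)^{-s'}+\sigma^2\big).$$
In the case $s'=0$, this is at most $C\sigma^2$ by (H).

Insert this bound into (14) at $j=J$, taking exponent $s$ in the first term. Using (15) and $S_l^\beta=S^\beta(J+1-l)/J$, we obtain
$$E_J\le C\tau^{-s}+\frac{C\sigma^2S^\beta}{bJ}\sum_{k=1}^Jk^{\beta-1}\le C\tau^{-s}+\frac{C\sigma^2\tau^\beta}{bJ}.$$
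By (12), the last term is at most
$$C\Big(\frac{\sigma^2\tau^\beta}{bT}+\frac{\sigma^2\tau^{\beta+1}}{bT^2}\Big)\le C\tau^{-s},$$
because $\tau\le\min\{\tau_{\rm stat},\tau_{\rm long}\}$. This proves the upper bound.

#### Lower bound

For $\lambda\in(0,1]$, consider the instance with $N=\lfloor\lambda^{-\beta}\rfloor$ eigenvalues, all equal to $\lambda$, and initial risk $\lambda^s$. It belongs to $\mathcal P(\alpha,s)$. Summing (1) over $i$, its expected risk obeys
$$R^+=q_\lambda(\eta)R+\frac{N\sigma^2\eta^2\lambda^2}b,\qquad q_\lambda(\eta)=(1-\eta\lambda)^2+\frac{N+1}b\eta^2\lambda^2.\tag{16}$$
Replacing a negative step by $0$ cannot increase the final risk of any of these instances. We may therefore assume $\eta_t\ge0$.

Let $\mathcal E>0$ be the supremum of their final risks, and set $\mu=(e^2\mathcal E)^{1/s}$. It suffices to show $1/\mu\le C\tau_\star$. Since $\tau_\star\ge1$, we may assume $\mu\le1/4$. By (16),
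$$\prod_t(1-\eta_t\lambda)^2\le\prod_tq_\lambda(\eta_t)\le e^{-2}\qquad\text{for all }\lambda\in[\mu,1].\tag{17}$$
Define
$$\mathcal N(y)=\#\{t:|\eta_t|\ge y\},\qquad F(y)=\sum_t\min\{|\eta_t|,y\}=\int_0^y\mathcal N(z)\,dz.\tag{18}$$

**The term $T^2$.** We use a classical zero-counting argument. Fix $a\in[4,1/\mu]$, and let $\omega$ be the arcsine probability measure on $[1,a]$. For real $\eta$, its logarithmic potential is
$$\int\log|z-\eta|\,d\omega(z)=\log\frac{a-1}4+\gamma(\eta),\qquad \gamma(\eta)=\operatorname{arccosh}\max\Big\{1,\frac{|2\eta-a-1|}{a-1}\Big\}.$$
Take logarithms in (17) at $\lambda=1/z$ and integrate against $\omega$. This gives $\sum_t(\gamma(\eta_t)-\gamma(0))\le-1$.

We have $\gamma\ge0$ everywhere, and $\gamma(\eta)>1$ for $\eta\ge2a$. Also
$$\gamma(0)=\log\frac{\sqrt a+1}{\sqrt a-1}\le\frac4{\sqrt a}.$$
Hence $1+\mathcal N(2a)\le4T/\sqrt a$. Using the trivial bound $\mathcal N(y)\le T$ for $y\le8$, we conclude that
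$$\frac1\mu\le16T^2,\qquad \mathcal N(y)\le\frac{6T}{\sqrt y},\qquad F(y)\le12T\sqrt y\qquad(0<y\le1/\mu).\tag{19}$$

**The term $Tb^{\alpha/2}$.** Put $\lambda_0=(64b)^{-\alpha}$. If $\mu>\lambda_0$, then
$$1/\mu\le\min\{\lambda_0^{-1},16T^2\}\le4T\lambda_0^{-1/2},$$
as required.

Otherwise, for $\lambda\in[\mu,\lambda_0]$ define
$$\nu=\lambda^{-\beta}/b\ge64,\qquad y(\lambda)=\frac1{\lambda\sqrt\nu}=\sqrt b\,\lambda^{\beta/2-1}.$$
With $z=\eta\lambda$, we have $q_\lambda(\eta)\ge1-2z+\nu z^2$. There are two cases.

- If $\eta<y(\lambda)$, then $z\le1/8$, so $\log q_\lambda(\eta)\ge-3z$.
- If $\eta\ge y(\lambda)$, then $q_\lambda(\eta)\ge1+\frac34\nu z^2\ge\frac74$, so $\log q_\lambda(\eta)\ge\frac12$.

Therefore (17) implies
$$\mathcal N(y(\lambda))+4\le6\lambda\,F(y(\lambda)).\tag{20}$$
In particular, $(\log F)'\le6\lambda$ at $y(\lambda)$ for almost every $\lambda$. Integrating gives
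$$\log\frac{F(y(\mu))}{F(y(\lambda_0))}\le6\sqrt b\int_0^{\lambda_0}\lambda^{\beta/2-1}d\lambda=\frac{3\alpha}2.$$
Since $y(\lambda_0)=1/(8\lambda_0)\le1/\mu$, (19) yields $F(y(\mu))\le CTb^{\alpha/2}$. Now (20) at $\lambda=\mu$ gives $1/\mu\le CTb^{\alpha/2}$.

**The terms $\tau_{\rm stat}$ and $\tau_{\rm long}$.** Let $\theta=\sum_t\eta_t$. We have $\theta\ge1/(2\mu)$, since otherwise $\prod_t(1-\eta_t\mu)^2\ge1/4$, contradicting (17).

Take the instance with $\lambda=1/(2\theta)\le\mu$. Every partial product of the factors $q_\lambda(\eta_t)$ is then at least $1/4$. By (16),
$$\mu^s\ge\mathcal E\ge\frac{N\sigma^2\lambda^2}{4b}\sum_t\eta_t^2\ge\frac{c\,\sigma^2\mu^{-\beta}}b\cdot\frac{\sum_t\eta_t^2}{\theta^2}.\tag{21}$$
Cauchy–Schwarz gives $\sum_t\eta_t^2\ge\theta^2/T$, and hence $1/\mu\le C\tau_{\rm stat}$.

Next let $y=\min\{(\theta/24T)^2,\,1/\mu\}$. By (19), the steps smaller than $y$ sum to at most $\theta/2$. The other steps therefore sum to at least $\theta/2$.

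- If $y=(\theta/24T)^2$, then $\sum_t\eta_t^2\ge y\theta/2\ge c\theta^2/(\mu T^2)$.
- If $y=1/\mu$, there are at most $6T\sqrt\mu$ such steps. Then $\sum_t\eta_t^2\ge\theta^2/(24T\sqrt\mu)\ge c\theta^2/(\mu T^2)$, because $4T\sqrt\mu\ge1$.

In both cases (21) gives $1/\mu\le C\tau_{\rm long}$. This completes the proof of Theorem 1. ∎

*Proof of Proposition 1.* Under the cap, $1/(2\mu)\le\theta\le\eta_{\max}T$. Together with $1/\mu\le C\tau_{\rm stat}$, this gives the lower bound. For the upper bound, use the construction above with $\tau=c_1\min\{\tau_{\rm stat},T\}\le c_1\tau_\star$. Then $S\le12c_1$, so for small $c_1$ every block is a single step below $\eta_{\max}$. ∎

### A.5 Proof of Theorem 2

An adaptive rule need not satisfy (1). We replace that recursion by an inequality for inverse second moments with the same coupling term.

Let $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $\Lambda_k=2^{-\alpha k}$. The eigenvalues in this band lie in $(2^{-\alpha}\Lambda_k,\Lambda_k]$. Let $W_{k,t}=\sum_{i\in I_k}e_{t,i}^2$, so that
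$$W_{k,0}\ge c\Lambda_k^s,\qquad W_{k,T}\le\mathcal R(w_T).$$
Let $k_0$ be the least integer with $2^{k_0}\ge10\cdot4^\alpha b$. For $k\ge k_0$, put
$$\nu_k=\frac{2^{k-1}}{4^\alpha b}\ge5,\qquad y_k=\frac{100}{\Lambda_k\sqrt{\nu_k}}.$$

**One step.** Condition on the past and on the rule's randomness, so that $\mathbf e$ and $\eta$ are fixed. Let $W>0$ be the current mass of band $k$, and let $W^+$ be its next value. We claim that
$$\mathbb E[W/W^+]\le\exp\big(12\Lambda_k\min\{|\eta|,y_k\}-\mathbf 1\{|\eta|\ge y_k\}\big).\tag{22}$$
This also shows, by induction, that the band masses stay positive almost surely.

In the notation of (3), put
$$\rho^2=\|\mathbf e\|^2+\sigma^2\ge W,\qquad h=|\eta|\Lambda_k,\qquad V=\frac1{b\rho^2}\sum_j\zeta_j^2.$$
Then $bV\sim\chi_b^2$. Given the residuals $\zeta_j$, the vector $\frac1b\sum_j\zeta_j\mathbf u_j$ is Gaussian with mean $V\mathbf e$ and covariance $\frac Vb(\rho^2I-\mathbf e\mathbf e^\top)$.

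The restriction of $\mathbf e^+$ to $I_k$ is therefore conditionally Gaussian. Its mean has squared norm at least $(1-hV)_+^2W$. Its covariance $\Sigma$ satisfies
$$\|\Sigma\|\le\frac{h^2V\rho^2}b,\qquad \operatorname{Tr}\Sigma\ge4^{-\alpha}(2^k-1)\frac{h^2V\rho^2}b.$$
Hence $\operatorname{Tr}\Sigma-4\|\Sigma\|\ge\nu_kh^2VW$, and Lemma 4 gives
$$\mathbb E[W/W^+]\le\mathbb E[1/Q],\qquad Q=(1-hV)_+^2+\nu_kh^2V.$$

By Cauchy–Schwarz,
$$1\le\big((1-hV)_++hV\big)^2\le Q\,(1+V/\nu_k),$$
so $1/Q\le1+V$. When $hV>1/2$, this is at most $1+2hV^2$. When $hV\le1/2$, we have $1/Q\le(1-hV)^{-2}\le1+6hV$. Since $\mathbb EV=1$ and $\mathbb EV^2\le3$, we get $\mathbb E[1/Q]\le1+12h$. This proves (22) for $|\eta|<y_k$.

If $|\eta|\ge y_k$, then $Q\ge10^4V$. The Chernoff bound gives $\mathbb P(V\le0.01)\le\sqrt{e/100}$. Thus
$$\mathbb E[1/Q]\le1.01\sqrt{e/100}+0.01<1/e,$$
which completes the proof of (22).

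With $\mathcal N$ and $F$ as in (18), iterating (22) shows that $\mathbb E\,\Xi_k\le1$, where
$$\Xi_k=\frac{W_{k,0}}{W_{k,T}}\exp\big(\mathcal N(y_k)-12\Lambda_kF(y_k)\big).$$

**Combining the bands.** Suppose that a realized sequence of steps satisfies
$$\mathcal N(y_k)+1\le12\Lambda_kF(y_k)\qquad\text{for all }k_0\le k\le K.\tag{23}$$
For these $k$,
$$F(y_{k+1})\le F(y_k)+y_{k+1}\mathcal N(y_k)\le\big(1+C\nu_k^{-1/2}\big)F(y_k).$$
The sum $\sum_{k\ge k_0}\nu_k^{-1/2}$ is bounded, and $F(y_{k_0})\le Ty_{k_0}\le CTb^\alpha$. Hence $F(y_K)\le C_2Tb^\alpha$, with $C_2$ independent of $K$.

Choose the least $K\ge k_0$ with $12C_2\Lambda_KTb^\alpha<1$. Then $1/\Lambda_K\le CTb^\alpha$, and (23) leads to a contradiction at $k=K$.

So on every outcome, the inequality in (23) fails for some $k\in[k_0,K]$. For that $k$, we have $1/W_{k,T}\le e\,\Xi_k/W_{k,0}$. Summing over the possible values of $k$ and taking expectations,
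$$\mathbb E\frac1{\mathcal R(w_T)}\le e\sum_{k=k_0}^K\frac{\mathbb E\,\Xi_k}{W_{k,0}}\le C\Lambda_K^{-s}\le C(Tb^\alpha)^s.$$
The probability bound follows from Markov's inequality. ∎

### A.6 Technical lemmas

**Lemma 3 (Spectral sums).** Let $z>0$.

(a) If $\lambda_i\le i^{-\alpha}$, then $\sum_i\min\{1,z\lambda_i\}^2\le\sum_if(z\lambda_i)\le5z^\beta$.

(b) Let $r_i=\lambda_i(w_i^\star)^2$ for an instance in $\mathcal P(\alpha,s)$. If $0\le s'\le s$ and $M'>s'$, then $\sum_i(1+z\lambda_i)^{-M'}r_i\le C_{s',M'}\,z^{-s'}$.

*Proof.* (a) The first inequality holds termwise. Since $f$ is increasing,
$$\sum_if(z\lambda_i)\le\int_0^\infty f(zu^{-\alpha})\,du=z^\beta\int_0^\infty\min\{u^{-2\alpha},u^{-3/4}\}\,du\le5z^\beta.$$

(b) For every $\lambda>0$, we have $\sum_{\lambda_i\le\lambda}r_i\le\min\{1,\lambda^s\}\le\lambda^{s'}$. Splitting the spectrum at the points $2^k/z$ bounds the sum by $z^{-s'}+\sum_{k\ge0}2^{-kM'}(2^{k+1}/z)^{s'}$. ∎

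**Lemma 4 (Gaussian inverse moment).** Let $X\sim N(m,\Sigma)$ be finite-dimensional, and suppose $\Delta=\operatorname{Tr}\Sigma-4\|\Sigma\|\ge0$. Then
$$\mathbb E\|X\|^{-2}\le(\|m\|^2+\Delta)^{-1}.$$

*Proof.* Fix $\delta>0$. For $t\in[0,1]$, let $X_t\sim N(m,t\Sigma)$ and $U_t=\|X_t\|^2+(1-t)\Delta+\delta$. The heat equation gives
$$\frac d{dt}\,\mathbb E\frac1{U_t}=\mathbb E\Big[\frac{\Delta-\operatorname{Tr}\Sigma}{U_t^2}+\frac{4X_t^\top\Sigma X_t}{U_t^3}\Big]\le0,$$
because $X_t^\top\Sigma X_t\le\|\Sigma\|\,U_t$. Compare $t=1$ with $t=0$, and let $\delta\downarrow0$. ∎
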